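# The Delay Margin of Single-Input Linear Systems under a Bound on the Delay Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input delay that is measured in real time can be used for scheduling, but its future values remain uncertain. We determine, up to absolute constants, how long such a delay may be before no controller can stabilize the plant. The plant is linear, time-invariant, stabilizable and single-input, and its order is arbitrary. The delay lies in $[h-\Delta,h]$ and satisfies $|\dot\tau|\le\nu\le1/4$. The answer involves an explicit function $\gamma$ that depends only on the poles in the closed right half-plane. A linear predictor scheduled on the current delay stabilizes the plant if $\min\{\Delta,\nu h\}\gamma(h)\le1/4$. Conversely, if any causal controller stabilizes it, nonlinear and time-varying ones included, then $\min\{\Delta,\nu h\}\gamma(h/2)$ is bounded by an absolute constant. The scheduled predictor is therefore optimal up to an absolute dilation of the delay interval, uniformly in the plant and in the rate. For delays ranging over $[0,h]$ and real unstable poles with maximum $\alpha$ and sum $H$, the largest tolerable $h$ is of order $\min\{\ln(1/\nu)/\alpha,\ \ln^2(1/\nu)/H\}$.

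## I. Introduction

Robust designs for a varying delay usually start from two data: the interval in which the delay lies and a bound on its rate. They return a sufficient condition. When that condition fails, the designer cannot tell whether the method is at fault or whether no controller exists.

Tasoujian, Salavati, Grigoriadis and Franchek [1] treat the delay of a linear parameter-varying (LPV) system as a scheduling variable. They isolate its deviation from a nominal value and apply the scaled small-gain theorem. Their bound on the resulting operator, taken from [2], is the same for all rate bounds below one. Related input-output conditions appear in [3], [4].

For linear time-invariant (LTI) controllers, Middleton and Miller [5] showed that a real pole $a>0$ limits the margin against constant delays to $2/a$. Interpolation methods give guaranteed margins [6], [7], and [6] also treats varying delays. Time-varying controllers can tolerate arbitrarily large constant delays [8], and tolerance of slow variation has been studied in the same line of work [9]. Predictors compensate a varying delay exactly when its future is known [10], [11]. They are robust to delay errors that are small or slow [12], [13], and they may be built on the current delay if it varies slowly on average [14]. Discrete-time controllability with advance knowledge of the delay is studied in [15]. To our knowledge, these results do not give matching upper and lower bounds on the trade-off between size and rate over all causal controllers.

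This paper gives such bounds for single-input LTI plants and two-sided rate bounds $\nu\le1/4$. Theorem 1 is a necessary condition for every causal controller. Theorem 2 is a sufficient condition, attained by a linear controller that measures the current delay. Theorem 3 shows that the two agree up to an absolute dilation of the delay interval. If the largest delay is held fixed instead, they agree up to a factor $O(\ln(1/\nu))$ in the width and the rate.

The necessary condition is the main difficulty, because a slow delay can hardly distort a fast input and the controller observes it as it changes. We construct a random smooth delay whose small oscillations offset the controller's action in expectation. Limits on stabilization caused by randomness go back to the uncertainty threshold principle [16]. To make the estimate independent of the plant order, we use the reproducing kernel thesis for Hankel operators [17], [18].

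Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|k\|_t$ is the norm in $\mathcal L_2(t,\infty)$. The letter $C$ denotes absolute constants that may change between occurrences. We write $f\asymp g$ if $f/C\le g\le Cf$.

Section II states the problem and proves the results. Section III discusses examples, and Section IV concludes.

## II. Problem Statement

### A. Systems with a Rate-Bounded Input Delay

Consider

$$\dot x(t)=Ax(t)+Bw(t),\qquad w(t)=u(t-\tau(t)),\tag{1}$$

where $u$ is scalar, $u=0$ for $t<0$, and $(A,B)$ is stabilizable. For $0<\Delta\le h$ and $0<\nu\le1/4$, let $\mathcal T(h,\Delta,\nu)$ be the set of $\nu$-Lipschitz functions $\tau:[0,\infty)\to[h-\Delta,h]$. In the notation of [1], $h=\tau_n+\mu$ and $\Delta=2\mu$.

A *causal controller* assigns a Borel input $u$ to each initial state $x_0$ and each delay, so that $u|_{[0,t]}$ depends only on $x_0$ and $\tau|_{[0,t]}$. This covers every well-posed feedback that uses the past of the state and of the delay. The controller *stabilizes* a class of delays if, for each $x_0$, the supremum of $|x(t)|+|u(t)|$ over the class is bounded in $t$ and tends to zero.

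**Remark 1.** We may assume that this convergence is exponential. Superpose the inputs assigned to a basis of initial states, and switch the input off at a large fixed time $t_1$. At time $t_1+h$ no input is in transit and $|x|\le|x_0|/2$. The procedure can then be restarted.

Let $(A_+,B_+)$ be the modal part of $(A,B)$ whose eigenvalues $\lambda_1,\lambda_2,\dots$ have positive real part. Let $W\succ0$ solve $A_+W+WA_+^T=B_+B_+^T$, and put $S=W^{-1/2}A_+W^{1/2}$ and $b=W^{-1/2}B_+$. The corresponding part of the state satisfies

$$\dot x_+=Sx_++bw,\qquad S+S^T=bb^T.$$

Let $\omega_0$ be the largest modulus of an eigenvalue of $A$ on the imaginary axis. Define

$$\gamma_+(t)=\|Se^{St}\|,\qquad \gamma(t)=\max\{\gamma_+(t),\omega_0\},\tag{2}$$

with absent terms set to zero. Both functions are nondecreasing, because $e^{-St}$ is a contraction for $t\ge0$. We also write $\alpha=\max\operatorname{Re}\lambda_j$ and $H=\sum\operatorname{Re}\lambda_j=|b|^2/2$. Finally, $\Omega$ is the largest $|\operatorname{Im}\lambda|$ among the eigenvalues of $A$ in the closed right half-plane.

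Let $\mathcal K$ be the space of functions $k(t)=y^Te^{-St}b$ with $y$ complex. It is invariant under translation and differentiation, and $\|k\|_0=|y|$. Hence

$$\gamma_+(t)=\max_{0\ne k\in\mathcal K}\frac{\|k'\|_0}{\|k\|_t},\qquad \|k'\|_t\le\|S\|\,\|k\|_t .$$

The space $\mathcal K$ is spanned by the functions $t^re^{-\lambda_jt}$ with $r$ below the multiplicity of $\lambda_j$. Thus $\gamma$ depends only on the poles. Along any stabilized trajectory, variation of constants gives

$$\int_0^\infty k'(t)w(t)\,dt=y^TSx_+(0),\qquad k=y^Te^{-St}b.\tag{3}$$

### B. Stabilizability Analysis for Arbitrary Causal Controllers

For $\operatorname{Re}\lambda>0$, put

$$e_\lambda(t)=\sqrt{2\operatorname{Re}\lambda}\,e^{-\lambda t},\qquad z_\lambda=\int_0^\infty e^{-St}b\,e_\lambda(t)\,dt.$$

The following lemma is Theorem 1.1 of [18], transferred from the disc by the Cayley and Laplace transforms.

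**Lemma 1 (Reproducing kernel thesis [17], [18]).** *A bounded Hankel operator $\Gamma$ on $\mathcal L_2(0,\infty)$ satisfies $\|\Gamma\|\le2\sqrt e\,\sup_\lambda\|\Gamma e_\lambda\|_0$.*

A slow delay can exploit only test functions with a slowly varying envelope. The next lemma shows that these suffice, at the price of a time shift.

**Lemma 2.** *For every $t\ge0$ there is $\lambda$ with $0<\operatorname{Re}\lambda\le1$ and $|Se^{S(t+1)}z_\lambda|\ge\gamma_+(t)/4$.*

*Proof.* Put $F=Se^{St}$. Both Gramians of $(-S,b,b^T)$ equal $I$. The Hankel operator with kernel $b^TFe^{-S(r+s)}b$ therefore has norm $\|F\|$, and it maps $e_\lambda$ to a function of norm $|Fz_\lambda|$. By Lemma 1, some $\lambda=\sigma+i\omega$ satisfies $|Fz_\lambda|\ge0.3\|F\|$. If $\sigma\le1$ we are done, because $e^S$ does not decrease norms.

Otherwise put $\rho=\sigma-1$, and let $\omega'$ have the Cauchy distribution with center $\omega$ and width $\rho$. We have

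$$\mathbb E\,e^{-i\omega'(r-s)}=e^{-i\omega(r-s)}e^{-\rho|r-s|},\qquad e^{-\rho|r-s|}=e^{-\rho(r+s)}+2\rho\int_0^{\min(r,s)}e^{-\rho(r+s-2v)}dv .$$

Expanding the square and inserting these identities gives

$$\mathbb E|e^SFz_{1+i\omega'}|^2=\frac1\sigma\Big(|e^SFz_\lambda|^2+2\rho\int_0^\infty e^{-2v}|e^{S(1-v)}Fz_\lambda|^2dv\Big)\ge(1-e^{-2})|Fz_\lambda|^2 .$$

For the inequality, restrict the integral to $v\le1$. Since $0.3\sqrt{1-e^{-2}}>1/4$, some $1+i\omega'$ has the required property. ∎

**Lemma 3.** *Suppose that $A$ has an eigenvalue with positive real part. For $t>0$ put $N_t=\|e^{St}\|$. Then:*

*(a) $H\le\|S\|\le\Omega+\sqrt2H$.*

*(b) $N_t\le\exp(\alpha t+4\sqrt{Ht})$.*

*(c) $Ht\le2(\Omega t+1+\ln N_t)\ln(1+2HtN_t)$.*

*(d) For each $M\ge1$ there is $L$, depending only on $M$, such that $\|S\|\ge L\max\{\Omega,1/t\}$ implies $\gamma_+(t)\ge M\|S\|$.*

*Proof.* First, $2H=\|S+S^T\|\le2\|S\|$. In a unitary Schur basis, $S=\operatorname{diag}(\lambda_j)+R$ with $R$ strictly upper triangular. Here $R_{jl}=b_j\bar b_l$ for $j<l$, and $|b_j|^2=2\operatorname{Re}\lambda_j$. The Frobenius norm of $S-i\operatorname{diag}(\operatorname{Im}\lambda_j)$ is at most $|b|^2/\sqrt2$, which proves (a).

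Let $\bar R$ be the matrix with entries $|R_{jl}|$. The entries of $e^{St}$ are bounded in modulus by those of $e^{\alpha t}e^{\bar Rt}$. Summing over increasing chains of indices gives $\|\bar R^r\|\le(2H)^r/(r-1)!$ for $r\ge1$. Hence $\|e^{\bar Rt}\|\le\sum_r(4Ht)^r/r!^2\le e^{4\sqrt{Ht}}$, which proves (b).

For (c), put $\sigma=\Omega+(1+\ln N_t)/t$, so that $\sigma>|\lambda_j|$ for all $j$. Since $N_r\le N_t^{1+r/t}$, we have $\|(\sigma I-S)^{-1}\|\le tN_t$. Therefore

$$\prod_j\frac{|\sigma+\lambda_j|}{|\sigma-\lambda_j|}=\frac{\det(\sigma I+S^T)}{\det(\sigma I-S)}=1+b^T(\sigma I-S)^{-1}b\le1+2HtN_t .$$

The logarithm of the $j$th factor is at least $2\sigma\operatorname{Re}\lambda_j/|\sigma+\lambda_j|^2\ge\operatorname{Re}\lambda_j/(2\sigma)$. This proves (c).

For (d), rescale time so that $\|S\|=1$. Then $\Omega\le1/L$ and $t\ge L$. If $\gamma_+(t)<M$, then $N_L\le1+LM$. Applying (c) at time $L$ gives $H\le C\ln^2(2+LM)/L$. For large $L$ this contradicts (a). ∎

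**Lemma 4.** *If a causal controller stabilizes the smooth delays in $\mathcal T(h,\Delta,\nu)$, then $\Omega\min\{\Delta,\nu h\}\le C$.*

*Proof.* Let $\lambda=\sigma+i\omega$ be an eigenvalue with $\sigma\ge0$ and $\omega>0$, and suppose that $\omega\min\{\Delta,\nu h\}$ exceeds a large absolute constant. Choose independent $\zeta_j\in\{0,1\}$ with $\mathbb P(\zeta_j=0)=e^{\pi\sigma/\omega}\,\mathbb P(\zeta_j=1)$. Then $\mathbb E\,e^{\pi\lambda\zeta_j/\omega}=0$.

Fix a smooth $\beta$ with values in $[0,1]$, supported in $(-1/2,3/2)$ and equal to one on $[0,1]$. Let the value $u(\theta)$ arrive at time

$$T(\theta)=\theta+h-\frac\pi\omega\sum_{j\ge0}\zeta_j\,\beta(4\theta/h-j).$$

Equivalently, $\tau(T(\theta))=T(\theta)-\theta$. This delay lies in $[h-2\pi/\omega,h]$, is at least $h/2$, and has rate at most $C/(\omega h)$. It is therefore admissible.

The variable $\zeta_j$ does not affect the delay before time $(j+1)h/4$. For $4\theta/h\in(j,j+1)$, both $u(\theta)$ and $T'(\theta)$ are thus independent of $\zeta_j$, and

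$$\mathbb E\big[u(\theta)e^{-\lambda T(\theta)}T'(\theta)\big]=0.$$

For a left eigenvector $l$, stabilization requires $l^Tx_0=-l^TB\int_0^\infty ue^{-\lambda T}T'\,d\theta$. Taking expectations gives $l^Tx_0=0$ for every $x_0$, a contradiction. ∎

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. If a causal controller stabilizes (1) for all smooth delays in $\mathcal T(h,\Delta,\nu)$, then*

$$\nu\,\delta\,\gamma(h-\delta)\le C_0\qquad\text{for all }\ 0<\delta\le\ell_0:=\min\{h/2,\ \Delta/\nu\}.\tag{4}$$

*Proof.* Suppose that (4) fails. We fix a large absolute constant $M$, and then take $C_0$ large in terms of $M$. No constant denoted by $C$ depends on $M$.

*Step 1: Normalization.* Choose $\delta$ to maximize the left side of (4), and rescale time so that $\delta=2$. In this proof, $\gamma$ without an argument means $\gamma(h-2)$. Then

$$h\ge4,\qquad\Delta\ge2\nu,\qquad\gamma(h-1)\le2\gamma,\qquad\nu\gamma>C_0/2 .$$

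By Lemma 4, $\max\{\Omega,1/(h-2)\}\le C/\nu\le C\gamma/C_0$. In particular $\gamma=\gamma_+(h-2)$. If $\|S\|>\gamma/M$, then Lemma 3(d) applies for large $C_0$ and gives a contradiction. Hence

$$\gamma\ge M\max\{\|S\|,\ 1/\nu\}.\tag{5}$$

*Step 2: A function with a large derivative and a small tail.* Apply Lemma 2 with $t=h-2$. It gives $\lambda=\sigma+i\omega$ with $\sigma\le1$, and a function $k_0(t)=y^Te^{S(h-1-t)}b$ with $|y|=1$, such that

$$\|k_0\|_{h-1}=1,\qquad\|k_0'\|_0\le2\gamma,\qquad\int_0^\infty e_\lambda k_0'\,dt\ge\gamma/4 .$$

The phase of $y$ is chosen to make the integral real. Define $k_1(t)=\int_0^\infty e_\lambda(r)k_0(t+r)\,dr\in\mathcal K$. Then $k_1'=\lambda k_1-\sqrt{2\sigma}\,k_0$, and $|k_1'|\le2\gamma$ on $[0,\infty)$. Moreover,

$$|e^{-\lambda t}k_1'(t)-k_1'(0)|=\Big|\int_0^te_\lambda k_0'\Big|\le2\gamma\sqrt{2\sigma t}.$$

With $D_0=1/(512\sigma)$, it follows that

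$$\operatorname{Re}\big(e^{-i\omega t}k_1'(t)\big)\ge\gamma/8\qquad(0\le t\le D_0).\tag{6}$$

For $t\ge h-1$ we have $|k_1'(t)|\le\|k_0'\|_{h-1}\le\|S\|<\gamma/8$, so $D_0<h-1$. Take norms in $\lambda k_1'=k_1''+\sqrt{2\sigma}\,k_0'$ and use (6) to bound $\|k_1'\|_0$ from below. This gives

$$|\lambda|\le\|S\|+512\sigma.\tag{7}$$

For any function $f$, write $\tilde f(t)=e^{-i\omega t}f(t)$ for its envelope, and $\tilde f'$ for the derivative of the envelope. The Cauchy–Schwarz and Young inequalities give

$$|\tilde k_1|\le1\ \text{ on }[h-1,\infty),\qquad\|\tilde k_1\|_{h-1}^2\le2/\sigma,\qquad\|\tilde k_1'\|_{h-1}^2\le8\sigma .$$

Put $d=2^{-11}$ and $D=(\lfloor D_0/d\rfloor-2)d$. Since $D_0\ge4d$, we have $D\ge\max\{2d,D_0/4\}$ and $D+2d\le D_0$. Fix a smooth probability density $\beta$ supported in $(0,d)$, and set

$$k(t)=\int_0^d\beta(r)e^{-i\omega r}k_1(t+r)\,dr\in\mathcal K,\qquad g(t)=e^{-i\omega t}k'(t)/\gamma .$$

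This operation averages the envelopes, and derivatives can be moved onto $\beta$. Consequently,

$$|g|\ge\tfrac18,\qquad|g|+|g'|+|g''|\le C\qquad\text{on }[0,D+d],\tag{8}$$

and, for both $f=\tilde k$ and $f=\tilde k'$,

$$\sup_{t\ge h-1}|f(t)|\le C,\qquad\|f\|_{h-1}^2\le CD,\qquad\|f'\|_{h-1}^2\le C/D.\tag{9}$$

*Step 3: The random delay.* Put $\epsilon=\sqrt M/\gamma$. By (5) and (7),

$$\epsilon\le\nu/\sqrt M,\qquad\epsilon(1+|\omega|)\le C/\sqrt M.\tag{10}$$

Cover the time axis by the cells $I_j=[jd,(j+2)d]$, $j\ge0$. Assign cell $j$ to the block $m(j)=\lfloor jd/D\rfloor$, so that $I_j-m(j)D\subset[0,D+d]$.

Take independent random variables $\xi_m$, uniform on $\{\pm1,\pm i\}$, and $\pi_j$, $j\ge-1$, uniform on $\{0,1\}$. Call cell $j$ *active* if $\pi_j=1$ and $\pi_{j-1}=0$. Active cells have disjoint interiors.

Fix $x_0$ with $x_+(0)\neq0$. Put $h_1=h-\nu/4$ and $U(s)=u(s-h_1)$. Define

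$$[U]_j=\sup_\varphi\ \operatorname{Re}\int U(s)\big(e^{i\omega s}\varphi(s)\big)'ds,$$

where $\varphi$ ranges over complex smooth functions that have compact support in the interior of $I_j$ and satisfy $|\varphi'|\le1$. Choose $\varphi_j$, as a function of $U|_{I_j}$, attaining at least half of this supremum.

Put $g_m(s)=e^{-i\omega s}k'(s-mD)/\gamma$. On an active cell, with $m=m(j)$, set

$$\eta_j(s)=-\epsilon\operatorname{Re}\big(\bar\xi_m\varphi_j(s)/g_m(s)\big).$$

Set $\eta_j=0$ outside $I_j$ and for inactive cells. Let $\eta=\sum_j\eta_j$ and $T(s)=s+\eta(s)$, and define the delay by

$$\tau(T(s))=h_1+\eta(s).$$

By (8) and (10), $|\eta|+|\eta'|\le C\epsilon\le\nu/4$. Thus $T$ maps each active cell onto itself, and $\tau$ is a smooth member of $\mathcal T(h,\Delta,\nu)$. Also $w(T(s))=U(s)$.

Call block $m$ *old for $j$* if $mD\le jd-(h-1)$. The restriction $U|_{I_j}$ depends only on the delay up to time $(j+2)d-h_1<jd-(h-1)$. The construction can therefore proceed cell by cell. Moreover, $U|_{I_j}$ depends only on the $\xi_m$ of old blocks and on the $\pi_l$ with $l<j-1$. Since $D<h-1$, every old block precedes $m(j)$. Each cell involves finitely many finite-valued random variables, so no question of measurability arises.

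*Step 4: The balance in one cell.* Let $\chi_j$ be translates of one smooth function, supported in the interior of $I_j$, with $\sum_j\chi_j=1$ on $[d,\infty)$. For $\kappa\in\mathcal K$ put

$$J_j(\kappa)=\int U(s)\,\frac{d}{ds}\Big(\chi_j(s)\kappa(s)+\kappa(s+\eta_j(s))-\kappa(s)\Big)ds .$$

Since $U=0$ on $[0,h_1)$,

$$\sum_jJ_j(\kappa)=\int_0^\infty U\,(\kappa\circ T)'\,ds=\int_0^\infty\kappa'w\,dt.\tag{11}$$

The function differentiated in $J_j$ has compact support in the interior of $I_j$. Its envelope is $\chi_j\tilde\kappa+e^{i\omega\eta_j}\tilde\kappa(s+\eta_j)-\tilde\kappa$. By (10), there is an absolute $C_1$ with

$$|J_j(\kappa)|\le C_1[U]_j\max_{I_j}\big(|\tilde\kappa|+|\tilde\kappa'|\big).\tag{12}$$

Let $\kappa_m(t)=\xi_mk(t-mD)$. Take $m=m(j)$, and let $\mathbb E_j$ denote the average over $\xi_m,\pi_j,\pi_{j-1}$. These variables do not affect $U|_{I_j}$. The term $\chi_j\kappa_m$ averages to zero, and the cell is active with probability $1/4$. Therefore

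$$\mathbb E_jJ_j(\kappa_m)=\frac14\int U(e^{i\omega s}\psi)'ds,\qquad\psi(s)=\gamma\,\mathbb E_{\xi_m}\Big[\xi_m\int_0^{\eta_j(s)}e^{i\omega t}g_m(s+t)\,dt\Big],$$

where $\eta_j$ has its active value.

Replace the inner integrand by $g_m(s)$ and use $\mathbb E[\xi_m\operatorname{Re}(\bar\xi_mz)]=z/2$. This gives $\psi=-\tfrac12\epsilon\gamma\varphi_j+r$. Differentiating the remainder and using (8) shows that $|r'|\le C\gamma\epsilon^2(1+|\omega|)$. For large $M$, (10) makes this at most $\epsilon\gamma/8$. Since $\epsilon\gamma=\sqrt M$,

$$\operatorname{Re}\,\mathbb E_jJ_j(\kappa_{m(j)})\le-\frac{\sqrt M}{32}\,[U]_j.\tag{13}$$

*Step 5: Weights.* Put $\kappa_*(t)=(Sx_+(0))^Te^{-St}b$. Define recursively

$$P_j=\kappa_*+\sum_{m\text{ old for }j}a_m\kappa_m,\qquad a_m=\frac{32C_1}{\sqrt M}\ \max_{j:\,m(j)=m}\ \max_{I_j}\big(|\tilde P_j|+|\tilde P_j'|\big).$$

The weight $a_m$ depends only on the $\xi_l$ with $l<m$. By (12) and (13),

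$$\operatorname{Re}\,\mathbb E\big[J_j(P_j)+a_{m(j)}J_j(\kappa_{m(j)})\big]\le0.\tag{14}$$

We claim that $s_m=(\mathbb Ea_m^2)^{1/2}$ is bounded. Put $\bar s=\max_{l<m}s_l$, with $\bar s=0$ for $m=0$. All cells of block $m$ lie in $Q=[mD,(m+2)D]$. Their old blocks are those in $\mathcal O=\{l:lD\le mD-(h-1)\}$, together with at most one further index, which is the same throughout the block. By (9), that index contributes at most $C\bar s$ to the root mean square of the maximum.

For $f=\tilde k$ or $f=\tilde k'$, let $F(t)=\sum_{l\in\mathcal O}a_l\xi_le^{-i\omega lD}f(t-lD)$. The variables $a_l\xi_l$ are orthogonal. The intervals $Q-lD$, $l\in\mathcal O$, lie in $[h-1,\infty)$ and cover almost every point at most twice. The Sobolev inequality on $Q$ and (9) give

$$\mathbb E\max_Q|F|^2\le C\,\mathbb E\int_Q\big(D^{-1}|F|^2+D|F'|^2\big)\le C\bar s^2 .$$

Hence $s_m\le CM^{-1/2}(R_*+\bar s)$, where $R_*=\sup_{t\ge0}(|\tilde\kappa_*|+|\tilde\kappa_*'|)<\infty$. For large $M$, induction gives $s_m\le R_*$.

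*Step 6: Contradiction.* By (3) and (11), the sum $\sum_jJ_j(\kappa_m)$ equals $\xi_m$ times a deterministic number. Therefore

$$\sum_j\mathbb EJ_j(\kappa_*)=|Sx_+(0)|^2>0,\qquad\sum_j\mathbb E[a_mJ_j(\kappa_m)]=0\quad\text{for each }m.\tag{15}$$

Suppose that $m$ is neither old for $j$ nor equal to $m(j)$. Then $a_m$, $U|_{I_j}$ and $\eta_j$ do not depend on $\xi_m$, so $\mathbb E[a_mJ_j(\kappa_m)]=0$.

For each $j$, at most $j+1$ values of $m$ remain, and for these $k$ is evaluated only on $[0,\infty)$. By Remark 1, $[U]_j$ decays exponentially in $j$, uniformly over the delays. With (12) and the bound on $s_m$, this makes the remaining double series absolutely convergent.

Add the identities (15) and group the terms by $j$. By (14), the real part of the total is nonpositive. But the total equals $|Sx_+(0)|^2>0$. ∎

### C. Delay-Scheduled State-Feedback Controller Design

As in [1], we add input dynamics, here $\dot u=q$ with $u(0)=0$. Put

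$$\mathcal A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}0\\1\end{bmatrix},\qquad E(s)=\mathcal Ae^{\mathcal As}\mathcal B,\qquad\ell=\min\{h,\Delta/\nu\}.$$

The gain is obtained from a standard state-feedback linear matrix inequality (LMI) [19], whose feasibility is governed by $\gamma$.

**Lemma 5.** *Let $\bar\gamma>\gamma$ be continuous on $[h-\ell,h]$, and put $G=\int_{h-\ell}^h\bar\gamma$. Then some $X\succ0$ satisfies*

$$\mathcal AX+X\mathcal A^T-\mathcal B\mathcal B^T+\int_{h-\ell}^h\frac{E(s)E(s)^T}{G\,\bar\gamma(s)}\,ds\prec0.\tag{16}$$

*Proof.* In modal coordinates, split $\mathcal A$ into a Hurwitz block and a block $\mathcal A_0$ with spectrum in the closed right half-plane. The corresponding pair $(\mathcal A_0,\mathcal B_0)$ is controllable. For $\varepsilon>0$, let $W_\varepsilon\succ0$ solve

$$(\mathcal A_0+\varepsilon I)W_\varepsilon+W_\varepsilon(\mathcal A_0+\varepsilon I)^T=\mathcal B_0\mathcal B_0^T,$$

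and put $F_s=\mathcal A_0e^{\mathcal A_0s}$.

The number $\|W_\varepsilon^{-1/2}F_sW_\varepsilon^{1/2}\|$ is the norm of the map $k\mapsto k'(\cdot-s)$ on the functions $y^Te^{-\mathcal A_0t}\mathcal B_0$, measured in $\mathcal L_2((0,\infty),e^{-2\varepsilon t}dt)$. This function space is a direct sum of invariant subspaces. One is $\mathcal K$. The others consist of polynomials of bounded degree times $e^{-i\omega t}$, with $|\omega|\le\omega_0$.

Substitute $t\to t/\varepsilon$. As $\varepsilon\to0$, the normalized elements of $\mathcal K$ concentrate at zero, and the distinct frequencies separate. The summands therefore become orthogonal. The norm of the map tends to $\gamma_+(s)$ on $\mathcal K$ and to $|\omega|$ on the other summands, uniformly for $s\in[0,h]$.

For small $\varepsilon$ we thus have $F_sW_\varepsilon F_s^T\prec\bar\gamma(s)^2W_\varepsilon$, and so

$$X_0=W_\varepsilon-\int_{h-\ell}^h\frac{F_sW_\varepsilon F_s^T}{G\,\bar\gamma(s)}\,ds\succ0 .$$

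Since $F_s$ commutes with $\mathcal A_0$, the corresponding diagonal block of (16) equals $-2\varepsilon X_0$. Take $X$ block diagonal, with a sufficiently large multiple of a Lyapunov solution on the Hurwitz block. ∎

Put $\phi(t)=t-\tau(t)$. An input sent at time $\theta\in[\phi(t),t]$ is still in transit at time $t$. The latest time at which it can arrive is

$$\hat T(\theta,t)=\min\Big\{\theta+h,\ t+\frac{\theta-\phi(t)}{1-\nu}\Big\}.$$

Let $\hat\tau(t)=\hat T(t,t)-t=\min\{h,\tau(t)/(1-\nu)\}$. The controller predicts the state as though every input arrived as late as possible:

$$\begin{aligned}p(t)&=e^{\mathcal A\hat\tau(t)}\begin{bmatrix}x(t)\\u(\phi(t))\end{bmatrix}+\int_{\phi(t)}^te^{\mathcal A(t+\hat\tau(t)-\hat T(\theta,t))}\mathcal B\,q(\theta)\,d\theta,\\ q(t)&=-\mathcal B^TX^{-1}p(t).\end{aligned}\tag{17}$$

Here $q=0$ for negative times. The law is linear and uses the current delay, but not its derivative.

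**Theorem 2.** *Suppose that*

$$\nu\int_{h-\ell}^h\gamma(s)\,ds\le\frac14 .\tag{18}$$

*Choose a continuous $\bar\gamma>\gamma$ with $12\nu^2G^2<1$, and let $X\succ0$ solve (16). Then (17) stabilizes (1) exponentially, uniformly over $\mathcal T(h,\Delta,\nu)$.*

*Proof.* For $\theta\le\phi(t)$, let $\hat T(\theta,t)$ be the actual arrival time $\phi^{-1}(\theta)$. The extended function is Lipschitz in $t$, and variation of constants gives

$$p(t)=e^{\mathcal A(t+\hat\tau(t))}\Big(\begin{bmatrix}x_0\\0\end{bmatrix}+\int_0^te^{-\mathcal A\hat T(\theta,t)}\mathcal Bq(\theta)\,d\theta\Big).$$

Thus (17) is a linear Volterra equation for $q$ and has a unique solution.

The derivative $\partial_t\hat T$ vanishes unless the input is in transit and the second term of the minimum is the smaller one. In that case

$$\partial_t\hat T=\frac{\dot\tau-\nu}{1-\nu},\qquad\theta=\phi(t)+(1-\nu)r,\qquad0\le r\le\min\Big\{\hat\tau,\frac{h-\tau}\nu\Big\}.$$

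Put $s=\hat\tau-r$. If $\ell<h$, then $\hat\tau\equiv h$ and $r\le\ell$. Hence $s\in[h-\ell,h]$ in all cases. Differentiating $p$ gives, almost everywhere,

$$\dot p=\varrho\,\mathcal Ap+\mathcal Bq+\int_{h-\ell}^hE(s)v_s(t)\,ds,\qquad\varrho=1+\dot{\hat\tau}\in[\tfrac23,\tfrac43],\tag{19}$$

where

$$|v_s(t)|\le2\nu\,|q(\vartheta_s(t))|,\qquad\vartheta_s(t)=t-(1-\nu)s-\max\{0,\ \tau(t)-(1-\nu)h\}.$$

We have $t-h\le\vartheta_s(t)\le t$ and $\dot\vartheta_s\ge3/4$. For every $\varepsilon>0$, a change of variables yields

$$\int_0^te^{\varepsilon r}v_s(r)^2dr\le\frac{16}3\nu^2e^{\varepsilon h}\int_0^te^{\varepsilon r}q(r)^2dr.\tag{20}$$

Let $V=p^TX^{-1}p$. Use the strict inequality (16) in (19) and complete the square in each $v_s$. For small $\varepsilon>0$, this gives

$$\dot V\le-\varepsilon V-\frac23q^2+\frac32G\int_{h-\ell}^h\bar\gamma(s)v_s^2\,ds .$$

Decrease $\varepsilon$ so that $12\nu^2G^2e^{\varepsilon h}\le1$. Multiply by $e^{\varepsilon t}$, integrate, and apply (20). The result is $V(t)\le e^{-\varepsilon t}V(0)$.

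Hence $p$ and $q$ decay exponentially. By (17), so do $x$ and $u(\phi(t))$, and therefore $u$. All constants are independent of the delay. ∎

**Remark 2.** Theorem 2 also holds with output feedback for a detectable plant. The measured delay makes $w$ known, so the error of a Luenberger observer decays independently of $u$. Using the estimate in (17) adds an exponentially decaying term to (19), which the same argument absorbs. Plant zeros therefore do not affect these margins.

### D. The Achievable Margin

Define $\Psi(h,\Delta,\nu)=\min\{\Delta,\nu h\}\,\gamma(h)$.

**Theorem 3.** *Consider a stabilizable single-input plant (1), with $0<\Delta\le h$ and $0<\nu\le1/4$.*

*(a) If $\Psi(h,\Delta,\nu)\le1/4$, then (17) stabilizes $\mathcal T(h,\Delta,\nu)$. If any causal controller stabilizes this class, then $\Psi(h/2,\Delta/2,\nu)\le C_0$.*

*(b) There is an absolute $K$ with the following property. If any causal controller stabilizes $\mathcal T(h,\Delta,\nu)$, then each of the following classes is stabilized by a controller of the form (17):*

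1. *$\mathcal T(h/K,\ \Delta/K,\ \nu)$;*
2. *$\mathcal T((1-\varepsilon)h,\ \Delta/K',\ \nu/K')$, where $0<\varepsilon\le1/2$ and $K'=K\ln(2/\varepsilon)$;*
3. *$\mathcal T(h,\ \Delta/K'',\ \nu/K'')$, where $K''=K\ln(1/\nu)$.*

*Proof.* The left side of (18) is at most $\Psi$, which gives the first part of (a). The second part is (4) with $\delta=\ell_0$. For $K\ge2$ we have $\Psi(h/K,\Delta/K,\nu)\le(2/K)\Psi(h/2,\Delta/2,\nu)$, which gives item 1.

By (4) and monotonicity, $\nu\gamma(h-\delta)\le C_0/\min\{\delta,\ell_0\}$ for $0<\delta\le h$. Integrate over an interval that starts at $\varepsilon h$ and has length at most $\ell\le2\ell_0$. The integral is at most $C_0(2+\ln(1/\varepsilon))$. Scaling $\Delta$ and $\nu$ together leaves $\Delta/\nu$ unchanged, so item 2 follows from Theorem 2.

For item 3, put $\delta_1=\min\{\ell_0,1/\|S\|\}$, with $\delta_1=\ell_0$ if $S$ is absent. Then $\gamma(h)\le e\,\gamma(h-\delta_1)$. Also $\ell_0/\delta_1\le C_0/\nu$, by (4) and $\|S\|\le\gamma(h-\ell_0)$. Splitting the integral at $\delta_1$ gives

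$$\nu\int_0^\ell\gamma(h-\delta)\,d\delta\le C_0\big(e+2+\ln(C_0/\nu)\big),$$

and Theorem 2 applies again. ∎

Let $h^*(\nu)$ be the supremum of those $h$ for which some causal controller stabilizes $\mathcal T(h,h,\nu)$. Thus $h^*(\nu)$ is the delay margin at rate $\nu$.

**Corollary 1.** *Let $0<\nu\le1/4$. If $\gamma\equiv0$, then $h^*(\nu)=\infty$. Otherwise, let $h_0$ solve $\nu h_0\gamma(h_0)=1$.*

*(a) $h_0/4\le h^*(\nu)\le2C_0h_0$.*

*(b) If all poles in the closed right half-plane are real and at least one is positive, then*

$$h^*(\nu)\asymp\min\Big\{\frac{\ln(1/\nu)}{\alpha},\ \frac{\ln^2(1/\nu)}{H}\Big\}.$$

*(c) Fix a plant with $\alpha>0$, and let $r$ be the largest multiplicity of a pole with real part $\alpha$. As $\nu\to0$,*

$$h^*(\nu)=\frac{\ln(1/\nu)-(r-1)\ln\ln(1/\nu)}{\alpha}+O(1),$$

*where the error term depends on the plant.*

*Proof.* The first assertion and (a) follow from Theorem 3(a) and the monotonicity of $\gamma$.

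For (b), put $t=h_0$ and $\Lambda=\ln(1/\nu)$. Then $N_t\le1+t\gamma(t)=1+1/\nu$, and $Ht\le1/\nu$ by Lemma 3(a). Hence $\alpha t\le\ln N_t\le C\Lambda$, and Lemma 3(c) gives $Ht\le C\Lambda^2$. Conversely, Lemma 3(a) and (b) give

$$1/\nu=t\gamma(t)\le\sqrt2\,Ht\,e^{\alpha t+4\sqrt{Ht}}\le e^{\alpha t+6\sqrt{Ht}}.$$

Thus $\alpha t\ge\Lambda/2$ or $Ht\ge\Lambda^2/144$.

For (c), single-input stabilizability allows only one Jordan block per unstable eigenvalue. Hence $\gamma(t)$ is comparable to $(1+t)^{r-1}e^{\alpha t}$, with constants depending on the plant. Apply (18), and apply (4) with $\delta=1$. ∎

## III. Examples and Discussion

*One real pole.* For a single unstable pole $a$, we have $\gamma(t)=ae^{at}$. Apply (18), and apply (4) with $\delta=\min\{\ell_0,1/a\}$. Stabilizability holds when

$$e^{ah}\min\{a\Delta,\ \nu ah,\ \nu\}$$

is below one absolute constant, and fails when it is above another. For delays in $[0,h]$, Theorem 2 covers $ah\le\ln(1+1/(4\nu))$. This bound is about $3.26$ for $\nu=10^{-2}$ and $5.53$ for $\nu=10^{-3}$. An LTI controller cannot exceed $ah=2$, even against constant delays [5].

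*An undamped oscillator.* Here $\gamma\equiv\omega_0$, and the threshold is $\omega_0\min\{\Delta,\nu h\}\asymp1$. The margin $h^*(\nu)$ grows like $1/\nu$.

*A repeated pole.* For $n$ poles at $a>0$, Corollary 1(b) gives $ah^*(\nu)\asymp\min\{\Lambda,\Lambda^2/n\}$, with $\Lambda=\ln(1/\nu)$. The number of poles changes the order of the margin only once it exceeds $\Lambda$.

These examples show the role of the rate bound. If $\Delta\le\nu h$, the delay can cross its interval while one input is in transit. The criterion is then $\Delta\gamma(h)$, a small-gain condition on the width alone. If $\Delta>\nu h$, the width drops out and $\nu h$ replaces it. A bound on the delay operator that is constant for $\nu\le1$, such as the one used in [1], does not detect this second regime.

For an LPV plant whose delay varies independently of its other parameters, Theorem 1 applies at every admissible constant parameter value. The blood-pressure model of [1] is open-loop stable, so it has $\gamma\equiv0$ and no limit on stabilization. Limits on its tracking performance are not addressed here.

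## IV. Conclusion

For single-input LTI plants with a measured delay and $|\dot\tau|\le\nu\le1/4$, the quantity $\min\{\Delta,\nu h\}\gamma(h)$ decides stabilizability up to an absolute dilation of the delay interval. A linear predictor scheduled on the current delay attains this limit. No causal controller improves on it by more than an absolute dilation, whatever the plant order or the rate.

The constant $C_0$ obtained here is large and has not been optimized. At a fixed maximal delay, we have not determined whether the factor $\ln(1/\nu)$ in Theorem 3(b) is needed. Matching bounds for multi-input plants, and for plants whose matrices vary in time, are left open.
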